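# Tight Smoothed Bounds for Vertex-Swap Local Search on the Prize-Collecting Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local search for the prize-collecting Steiner tree problem (PCSTP) repeatedly adds, deletes or swaps vertices and rebuilds a minimum spanning tree (MST). Earlier work has made each move cheap. This paper determines how many moves are needed after independent uniform noise of amplitude $\sigma$ is added to all costs and prizes. For $n$ vertices, maximum degree $\Delta\ge2$, input numbers in $[0,2]$ and any sufficiently small constant $\sigma$, the answer is $2^{\Theta(\min\{\Delta\log n,\sqrt n\})}$. This is the worst case over instances and over initial solutions, which may depend on the noise. The lower bound holds with high probability for all pivoting rules at once, even if the search may climb $\sigma/4$ above its initial value. The upper bound holds in expectation for the longest improving sequence. Both bounds extend to swaps of any fixed number of vertices.

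**Keywords:** Computational complexity, prize-collecting Steiner tree, vertex-swap operator, smoothed analysis, lower bounds.

## 1 Introduction

The prize-collecting Steiner tree problem (PCSTP) models the design of networks in which a customer may be left unserved at a price. It is NP-hard, and local search is a standard way to attack it.

An instance is a graph $G=(V,E)$ with $n$ vertices, $m$ edges, edge costs $c_e\ge0$ and prizes $p_v\ge0$ [1]. We identify a solution with a nonempty set $S\subseteq V$ for which $G[S]$ is connected. Writing $MST(S)$ for a minimum spanning tree of $G[S]$, the task is:

$$\text{Minimize } f(S)=\sum_{e\in MST(S)}c_e+\sum_{v\notin S}p_v. \tag{1}$$

Vertex addition and vertex deletion are the classical move operators [2, 3]. Fu and Hao [4] developed a vertex-swap operator for uniform edge costs. Ming, Chen, Chen and Fu [5] extended it to varied costs and evaluated all swaps in $O(nm\log n)$ time. More generally, a *$k$-swap move* deletes at most $k$ vertices and adds at most $k$ vertices, giving another solution. The case $k=1$ consists of the three operators above.

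The cost of a descent also depends on its number of moves. With a uniform edge cost $c$ and $k=1$, this number is at most $n^2$. Indeed, $f(S)$ is then a constant plus $\sum_{v\in S}(c-p_v)$. Replacing the numbers $c-p_v$ by integers in $[-n,n]$ with the same signs and order preserves all improving moves.

With general weights, many local searches need exponentially many moves whichever *pivoting rule* selects the improving move. Examples include single-swap facility location [6], Max-Cut [7] and bounded-occurrence constraint problems [8]. Such examples use finely tuned weights, and smoothed analysis [9] asks whether long descents survive random noise. Polynomial and quasi-polynomial smoothed bounds are known for many neighborhoods, and they hold from every initial solution [10, 11, 12]. The closest lower bound is due to Michel and Scott [13]. They showed that 3-FLIP for Max-Cut has *some* executions of length $2^{\Omega(\sqrt n)}$ with random weights and a random initial cut. The greedy rule avoids those executions, and they asked whether a suitable pivoting rule makes 3-FLIP efficient.

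In this paper we show that no pivoting rule makes vertex-swap search efficient, and we find the exact order of the exponent for every degree bound. A *$\sigma$-perturbation* adds an independent uniform number from $[0,\sigma]$ to every cost and every prize. Logarithms are binary, $k$ is fixed, and hidden constants may depend on $k$. Put

$$\lambda=\min\{\Delta\log n,\ \sqrt n\}. \tag{2}$$

For $\Delta\ge2$ and $0<\sigma\le10^{-5}/k$, we construct instances of maximum degree at most $\Delta$ whose perturbation, with high probability, has a solution from which every descent takes $2^{\Omega(\lambda)}$ moves (Theorem 1). This solution is chosen after the noise is drawn, as in the upper bounds cited above. Conversely, for inputs in $[0,2]$ and $\sigma\le1$, the longest descent has expected length at most $2^{O(\lambda)}/\sigma$ (Theorem 2).

All edge costs in our instances lie in $[1,1+3\sigma]$, so an arbitrarily small departure from uniform costs destroys the $n^2$ bound. Moreover, in this model with small constant $\sigma$, faster evaluation and better pivoting can improve a descent based on [5] by at most a constant factor in the exponent.

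## 2 Construction and complexity

The instance simulates a counter whose weights need exponential precision. Following Michel and Scott [13], we obtain this precision from sums of random numbers. Bits are represented by pairs of literal vertices, as in Brauer's reduction [6]. The main new ingredient is a switching network through which the initial solution groups edges of nearly equal cost. Under the simulated dynamics this grouping cannot change, and every unintended move is expensive.

Let $M$ be a large integer and $d$ an integer with $150k\le d\le10^{-5}M/\log M$. Put

$$K=300k,\qquad N=\Big\lfloor\frac{d\log M}{50}\Big\rfloor,\qquad \delta=\frac{\sigma}{2d},\qquad \varepsilon=M^{-d/10}.$$

Since $N\ge2$ and $\varepsilon\le32^{-N}$, we have

$$256N\le10^{-4}M,\qquad 2N\varepsilon<5^{-N-1}. \tag{3}$$

**Counter:** As in [7, 13], each level drives the level below it several times. A string $x\in\{0,1\}^{4N}$ consists of $N$ blocks of four bits. The codewords

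$$0000,\ 1000,\ 1100,\ 1110,\ 1111,\ 0111,\ 0011,\ 0001$$

represent $0,\dots,7$ modulo 8. Two codewords differ in one bit exactly when their values are consecutive. Let $y_i$ be the value of block $i$, and fix $y_{N+1}=1$. Put $g(y)=4$ for $y\in\{1,2,5,6\}$ and $g(y)=0$ otherwise, so that $g(y+1)\ne g(y)$ exactly when $y$ is even. Define

$$R_i=(g(y_{i+1})-y_i)\bmod 8\qquad(1\le i\le N).$$

Level $i$ is *valid* if $y_i$ and $y_{i+1}$ are defined, $R_i\le4$, and $R_i=0$ whenever $y_{i+1}$ is even. A string is valid if all its levels are. Put $F_i=5^{i-N-1}R_i$ if level $i$ is valid and $F_i=d$ otherwise, and let $F=\sum_iF_i$. Then $0\le F<1$ on valid strings, and $F\ge d$ on all others.

Level $i<N$ *reads* blocks $i$ and $i+1$. For uniformity, level $N$ reads blocks $N$ and 1, and ignores the latter. Thus each level reads eight bits, and each bit is read by two levels.

**Graph:** Before perturbation, costs are 1 and prizes are 0 unless stated otherwise.

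1. There are $M$ *gadgets*. Each has a *guard* vertex and two *chains*, numbered 0 and 1. A chain is a path of $k$ vertices. Its first vertex is a *literal vertex*, and its last vertex is adjacent to the guard.
2. Each literal vertex is joined to $4096d$ private vertices, called *literal ports*, by edges of cost $1+\sigma$.
3. There are $16dKM$ further vertices, called *root ports*. A path, called the *backbone*, has one private neighbor for each literal vertex and each root port. Half of the edges between root ports and the backbone cost $1+\sigma$, and the other half cost $1+2\sigma$.
4. All ports are identified with distinct inputs of a smallest sufficiently large Beneš network. Its outputs are joined in a path. Every edge of the network and of this path is subdivided once.
5. Every vertex so far, except the chain vertices, receives a *tail*, which is a pendant path of $2k-1$ new vertices. The last $k$ vertices of each tail have prize 2 and are called *customers*.

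We use the following classical fact [15, Section 3.2]. The Beneš network with $2^r$ inputs and $2^r$ outputs has $(2r+1)2^r$ vertices and maximum degree at most 4, and every bijection from inputs to outputs is realized by vertex-disjoint paths.

Given disjoint sets of ports, we can therefore route each set to consecutive outputs and join these along the output path. This gives disjoint trees, each containing exactly the ports of its set. Because of the subdivision, their union is an induced subgraph.

**Complexity:** There are $O(dM)$ ports, so the graph has $O(dM\log M)=O(M^2)$ vertices and edges. Literal vertices have degree $4096d+2$, and all other vertices have degree at most 5.

**Initial solution:** Call an edge *cheap* if its unperturbed cost is 1, and *expensive* otherwise. Each port has exactly one expensive edge. After perturbation, cheap edges cost at most $1+\sigma$, and each expensive cost almost surely lies in one of the *cells*

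$$[\,1+\sigma+q\delta,\ 1+\sigma+(q+1)\delta\,),\qquad 0\le q<4d.$$

A port is *in cell $q$* if its expensive edge is. A cell $q<2d$ is *poor* for a literal vertex if it contains fewer than 256 of that vertex's ports. A gadget is *good* if each of its literal vertices has at most $d/8$ poor cells.

We assign a good gadget to each bit $j$ and denote its literal vertices by $u_j^0,u_j^1$. An *entry* is a pair $a=(i,\alpha)$, where $\alpha$ assigns values to the eight bits read by level $i$. The literal vertices *of $a$* are the eight vertices $u_j^{1-\alpha_j}$. There are $256N$ entries, and each $u_j^\beta$ belongs to 256 of them.

Algorithm 1 gives each entry $d$ *clients*, each consisting of nine ports. It serves only to prove that the initial solution exists, and we do not claim that it is efficient.

---

**Algorithm 1** Procedure of choosing the initial solution.

**Input:** The perturbed instance. Steps 1–3 look only at the cells of the ports.
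**Output:** A solution $S(x)$ for every string $x$, and $S_0=S(0\cdots0)$.

1. Assign distinct good gadgets to the $4N$ bits.
2. **For each** entry $a$, choose a set $Q_a$ of $d$ cells below $2d$ that are poor for none of its literal vertices. **For each** $q\in Q_a$, create a client $(a,q)$. Give it one unused port in cell $q$ from each literal vertex of $a$.
3. **For each** $0\le q<2d$ and $1\le h\le K$, form a *pool* $(q,h)$ of $2M$ unused root ports in cell $q+h$. Call $M$ of them *shared*, and number them $1,\dots,M$. Among the others, *reserve* one for each entry.
4. Give each client $(a,q)$ its own root port from some pool $(q,h)$, so that (5) below holds for every entry.
5. Connect the ports of each client by a tree in the network. Let the *core* consist of these trees, the backbone, the guards of the assigned gadgets, and the tails of all these vertices.
6. Let $S(x)$ be the core together with chain $x_j$ of the gadget of each bit $j$.

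---

For a client $(a,q)$, the *height* of an expensive edge $e$ is $(c_e-1-\sigma-q\delta)/\delta$. Its literal ports have edges of height in $[0,1)$. The ports of pool $(q,h)$ have edges of height in $[h,h+1)$. Let $s_a$ be the total height of the root-port edges of the $d$ clients of $a$.

For $a=(i,\alpha)$, let $b_a$ be the sum of the following terms.

- For each of the $255d$ clients of the other entries of level $i$, take the least height of its edges to the vertices $u_j^{\alpha_j}$. At least one such edge exists.
- For each bit $j$ of block $i$, take $1/\delta$ times the total noise on the $k+1$ edges from the backbone to the guard along chain $\alpha_j$ and on the $k$ prizes of chain $1-\alpha_j$.

The number $b_a$ does not depend on the root ports, and

$$0\le b_a\le255d+4(2k+1)\cdot2d\le279kd. \tag{4}$$

The requirement in step 4 is

$$|s_a-\tau_a|\le\varepsilon,\qquad\text{where }\tau_a=282kd-b_a+F_i(\alpha). \tag{5}$$

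**Summary:** On the solutions $S(x)$, the objective will equal a constant plus $\delta F(x)$, up to a negligible error. The search will be confined to these solutions and will have to run the whole counter.

For example, when $N=2$ the pair $(y_2,y_1)$ runs through

$$(0,0),(1,0),(1,1),(1,2),(1,3),(1,4),(2,4),(3,4),(3,5),(3,6),(3,7),(3,0),(4,0),$$

while $125F$ takes the values $100,95,90,85,80,75,50,45,40,35,30,25,0$. The upper level moves four times and the lower level eight times.

## 3 Proof of correctness

We first analyze the counter, then show that Algorithm 1 succeeds and that the search must follow the counter. The matching upper bound comes last.

**Lemma 1.** Every valid string with $F>0$ has a one-bit flip that lowers $F$ by at least $5^{-N-1}$. Every sequence of one-bit flips that leads through valid strings from $0\cdots0$ to a string with $F=0$ has length at least $2^{N+1}$.

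*Proof:* (1) A flip between valid strings changes some $y_i$ by $\pm1$. Call it *forward* if the change is $+1$. A forward flip lowers $R_i$ by one. If $i>1$ and $y_i$ was even, it also raises $R_{i-1}$ from 0 to 4. No other $R_j$ changes, so $F$ drops by at least $5^{-N-1}(5^i-4\cdot5^{i-1})\ge5^{-N-1}$.

(2) If $F>0$, take the least $i$ with $R_i>0$ and increase $y_i$. Level $i$ stays valid because $y_{i+1}$ is odd. If $i>1$, then $R_{i-1}$ was 0. It either stays 0, or becomes 4 while $y_i$ becomes odd. The new string is therefore valid, and (1) applies.

(3) The string $0\cdots0$ is valid, with $R_N=4$ and all other $R_i=0$. Along the given sequence, let $w_i$ be the number of forward flips at level $i$ minus the number of backward flips. All $R_i$ end at 0, so $w_N=4$. If $w_{i+1}$ is even, the net number of forward steps of $y_{i+1}$ from an even value is $w_{i+1}/2$. Hence $0=-w_i+4\cdot w_{i+1}/2$. By induction, $w_1=2^{N+1}$. ■

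The next lemma adapts Lueker's measure-growth argument for random subset sums [14]. Here each summand supplies $\Omega(\log M)$ bits of precision, and an adversary may forbid some of the numbers. This robustness lets all entries share the same pools.

**Lemma 2.** Let $M$ be large, $d\ge20$ and $\tau\in[-1,1]$. Consider a $d\times M$ array of independent numbers, each uniform on an interval of length 3 containing $[-1,1]$. With probability at least $1-e^{-M/1000}$, the following holds. However one forbids at most $10^{-4}M$ positions in each row, one can select at most one allowed number per row so that the sum is within $\varepsilon=M^{-d/10}$ of $\tau$.

*Proof:* By symmetry, assume $\tau\in[0,1]$. First fix the forbidden positions. Let $W_j$ be the set of points of $[0,1]$ within $\varepsilon$ of a sum selected from the first $j$ rows, and let $\mu_j$ be its measure. The empty sum gives $\mu_0=\varepsilon$. The set $W_j$ contains $W_{j-1}$, and it contains $(W_{j-1}+Z)\cap[0,1]$ for each allowed number $Z$ of row $j$.

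Condition on the first $j-1$ rows and write $\mu=\mu_{j-1}$. There are at least $M/2$ independent translates, and each covers any given point of $[0,1]$ with probability $\mu/3$.

(1) If $\mu\ge1/2$, say that row $j$ *succeeds* when $\tau\in W_j$. It fails with probability at most $(5/6)^{M/2}$.

(2) If $\mu<1/2$, say that it succeeds when $\mu_j\ge\min\{1/2,M^{1/4}\mu\}$. Reveal the translates one by one. While less than half of $[0,1]$ is covered, the next translate adds measure at least $\mu/6$ in expectation, and never more than $\mu$. It therefore adds at least $\mu/12$ with probability at least $1/12$. Since $\lceil12M^{1/4}\rceil$ such additions suffice, a Chernoff bound gives failure probability at most $e^{-M/200}$.

(3) Consequently, more than $d/2$ rows fail with probability at most $2^de^{-dM/400}$. Otherwise at least $d/2\ge\lceil0.4d\rceil+1$ rows succeed. After $\lceil0.4d\rceil$ successes the measure is at least $1/2$, and the next success covers $\tau$.

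(4) With $\eta=10^{-4}$, there are at most $(e/\eta)^{\eta Md}\le e^{0.0011Md}$ choices of forbidden positions. The total failure probability is at most $(2e^{-0.0014M})^d\le e^{-M/1000}$. ■

**Lemma 3.** With probability $1-e^{-\Omega(M)}$, all steps of Algorithm 1 can be carried out.

*Proof:* (1) The number of ports of a literal vertex in a cell $q<2d$ has mean 2048 and variance at most 2048. By Chebyshev's inequality, the cell is poor with probability below $0.001$. By Markov's inequality, the vertex has more than $d/8$ poor cells with probability at most $0.016$. Gadgets are thus good independently with probability above $0.96$. With probability $1-e^{-\Omega(M)}$, at least $M/2\ge4N$ are good, as step 1 requires.

(2) At most $d$ of the $2d$ cells are poor for some literal vertex of a given entry, so $Q_a$ exists. A literal vertex belongs to 256 entries, and each takes at most one of its ports from any cell. Step 2 therefore never runs out of ports.

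(3) The number of root ports in any cell is binomial with mean $4KM$. With probability $1-e^{-\Omega(M)}$, all $4d$ cells contain at least $2KM$ root ports. Each cell supplies at most $K$ pools, and $q+h<4d$ because $K\le2d$. This gives step 3.

(4) Condition on the cells of all ports and on all random numbers except the costs of the shared ports' expensive edges. These costs remain independent and uniform in their cells, while every $\tau_a$ is now fixed. By inequality (4), $3d\le\tau_a\le283kd$.

Fix an entry $a$. For $q\in Q_a$, let $\rho(q,h)\in[h,h+1)$ be the height of the port reserved for $a$ in pool $(q,h)$. Start with $h_q=2$ for all $q\in Q_a$, and increase these integers one unit at a time until all equal $K-1$. The sum $\sum_q\rho(q,h_q)$ starts below $3d$, ends above $283kd$, and grows by less than 2 per step. At some stage, therefore,

$$\tau=\tau_a-\sum_{q\in Q_a}\rho(q,h_q)\in[-1,1].$$

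Fix the integers $h_q$ of that stage.

(5) Form an array with rows $q\in Q_a$ and columns $\ell=1,\dots,M$. For position $(q,\ell)$, pick one of the pools $(q,h_q-1)$, $(q,h_q)$, $(q,h_q+1)$ independently and uniformly. Record the height of its shared port number $\ell$, minus $\rho(q,h_q)$. Distinct positions involve distinct ports, so this array and $\tau$ satisfy the hypotheses of Lemma 2. By a union bound, the conclusion of Lemma 2 holds for all $256N$ entries with probability $1-e^{-\Omega(M)}$.

(6) Process the entries in turn. Forbid position $(q,\ell)$ if an earlier entry took shared port number $\ell$ from some pool $(q,h)$. By (3) in Section 2, at most $256N\le10^{-4}M$ positions per row are forbidden. Take the selection given by Lemma 2. Client $(a,q)$ receives the port selected in row $q$, or its reserved port in pool $(q,h_q)$ if that row is skipped. All these ports are distinct, and $|s_a-\tau_a|\le\varepsilon$. This gives step 4, and steps 5 and 6 are always possible. ■

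For Lemmas 4 and 5, assume that Algorithm 1 has succeeded.

**Lemma 4.** Every $S(x)$ is a solution, and there is a number $C$ such that, for all $x$,

$$|f(S(x))-C-\delta F(x)|\le\delta N\varepsilon.$$

*Proof:* The cheap edges of $G[S(x)]$ form a forest. It has one component for each client and one *main component*, which contains the backbone, the chains and the guards. Every expensive edge joins a client's component to the main component, and each client has at least its root-port edge. By Kruskal's algorithm, the MST consists of all cheap edges and the cheapest available expensive edge of each client.

Let $a_i$ be the entry of level $i$ that agrees with $x$. None of its literal vertices is present, so its clients use their root-port edges. Every other entry of level $i$ has a literal vertex present. Its clients use literal-port edges, whose heights are below 1. The remaining dependence of $f$ on $x$ comes from the noise on chain edges and chain prizes. By the definition of $b_a$,

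$$f(S(x))=C'+\delta\sum_{i=1}^N(b_{a_i}+s_{a_i})$$

with $C'$ independent of $x$. Requirement (5) gives the claim with $C=C'+282kdN\delta$. ■

**Lemma 5.** Suppose a $k$-swap move turns $S(x)$ into $S'$. There is a string $x'$, differing from $x$ in at most one bit, such that either $S'=S(x')$ or $f(S')\ge f(S(x'))+1/2$.

*Proof:* (1) Deleting a core vertex that is not a customer cuts off the $k$ customers of a tail. They cannot all be deleted in the same move, so such a deletion is infeasible. No customer can be added either, since connecting an absent customer takes at least $k+1$ additions.

If a vertex of a present chain is deleted, its guard can reach the backbone only through the opposite chain. Adding that chain uses all $k$ additions, so this happens in at most one gadget. Let $x'$ be $x$ with the corresponding bit flipped, or $x'=x$ if no chain vertex is deleted. In both cases

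$$S'=(S(x')\cup A)\setminus D,$$

where $A$ is a set of at most $k$ non-customers outside $S(x')$, and $D$ is a set of customers forming end segments of tails. The set $S(x')\cup A$ is connected. Deleting $D$ from it raises $f$ by at least $2-(1+\sigma)>1/2$ per vertex. It remains to show that adding $A$ raises $f$ by at least $1/2$ per vertex.

(2) When all costs lie in $[1,1+3\sigma]$, adding a vertex with $s\ge1$ neighbors to a connected graph raises the MST cost by at least $1-3\sigma s$. To see this, remove the vertex from the new MST, where it has some degree $s'\le s$. The pieces can be reconnected by $s'-1$ old edges.

(3) First add the vertices of $A$ that are literal vertices of assigned gadgets. Each joins the main component by at most two cheap edges. The MST still consists of a cheap MST of each component and one expensive edge per client. By (2), the cost of the main component rises by at least $1-6\sigma$. The new vertex is adjacent to $256d$ clients, each of which saves at most $(K+1)\delta$, and its prize is at most $\sigma$. Since $\sigma\le10^{-5}/k$, the objective rises by at least

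$$1-7\sigma-128(K+1)\sigma>1/2.$$

(4) Add the other vertices of $A$ in an order that preserves connectivity. A literal vertex of an unassigned gadget has only one neighbor in $S(x')$, and a non-literal vertex has degree at most 5. Each vertex therefore has at most $k+4$ neighbors when it is added. By (2), it raises $f$ by at least $1-3(k+4)\sigma-\sigma>1/2$. ■

**Theorem 1.** For every fixed $k\ge1$ there is $\gamma>0$ with the following property. Let $n$ be sufficiently large, $\Delta\ge2$ and $0<\sigma\le10^{-5}/k$. There is a PCSTP instance with at most $n$ vertices, maximum degree at most $\Delta$, costs in $\{1,1+\sigma,1+2\sigma\}$ and prizes in $\{0,2\}$ whose $\sigma$-perturbation has, with probability at least $1-e^{-\gamma\sqrt n}$, a solution $S_0$ as follows. Every sequence of $k$-swap moves from $S_0$ to a local optimum along which $f\le f(S_0)+\sigma/4$ has at least $2^{\gamma\lambda}$ moves.

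*Proof:* (1) Choose $M=\Theta(\sqrt n)$ small enough that the graph has at most $n$ vertices for every admissible $d$. Put

$$d=\min\big\{\lfloor(\Delta-2)/4096\rfloor,\ \lfloor10^{-5}M/\log M\rfloor\big\}.$$

If $d<150k$, then $\Delta=O(1)$, and we use instead a path of $n$ vertices with costs 1 and prizes 2. Its only local optimum after perturbation is the whole path. Reaching it from a single vertex takes at least $(n-1)/k=2^{\Omega(\lambda)}$ moves.

(2) Otherwise use the graph of Section 2, for which $N=\Omega(\lambda)$. By Lemma 3, Algorithm 1 succeeds with probability $1-e^{-\Omega(\sqrt n)}$. Since $F(0\cdots0)<1$ and $2N\varepsilon<1$, Lemma 4 gives

$$f(S(x))>f(S_0)+\delta(F(x)-2)\qquad\text{for every }x.$$

For invalid $x$, the right side exceeds $f(S_0)+\sigma/4$, because $F(x)\ge d>4$. For every $x$, we also have $f(S(x))+1/2>f(S_0)+\sigma/4$. By Lemma 5, the sequence visits only solutions $S(x)$ with $x$ valid, and each move flips one bit.

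(3) Every one-bit flip is a $k$-swap move. If $x$ is valid and $F(x)>0$, Lemmas 1 and 4 give a flip that lowers $f$ by at least $\delta(5^{-N-1}-2N\varepsilon)>0$. The sequence must therefore end at a string with $F=0$. By Lemma 1, it has at least $2^{N+1}$ moves. ■

**Theorem 2.** Fix $k\ge1$. Consider any PCSTP instance with at most $n$ vertices, maximum degree at most $\Delta$, and costs and prizes in $[0,2]$, where $n,\Delta\ge2$. For $0<\sigma\le1$, let $L$ be the length of the longest improving sequence of $k$-swap moves in its $\sigma$-perturbation, over all initial solutions. Then $\mathbb E[L]\le2^{O(\lambda)}/\sigma$.

*Proof:* (1) Call a pair $(\ell,B)$ *admissible* if, for every $\theta>0$, the probability that some improving sequence of $\ell$ moves has total gain at most $\theta$ is at most $B\theta/\sigma$. We always have $0\le f\le3n$ and $L<2^n$. If $L\ge t\ell$, some $\ell$ consecutive moves gain at most $3n/t$. An admissible pair thus gives

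$$\mathbb E[L]\le\ell\Big(1+\sum_{t=1}^{2^n}\frac{3nB}{\sigma t}\Big)\le\ell\Big(1+\frac{3n(n+1)B}{\sigma}\Big). \tag{6}$$

We exhibit one admissible pair for each term in $\lambda$.

(2) The first uses the standard union bound over single moves [10, 11]. Almost surely all costs are distinct, so minimum spanning forests are unique. When a vertex is added, only edges incident to it can enter the forest, and the number of forest edges does not decrease. Hence one addition or deletion changes at most $2\Delta$ edges.

The gain of a $k$-swap move is therefore a signed sum of at least one and at most $4k\Delta+2k$ distinct input numbers. There are $n^{O(\Delta)}$ such sums, and each lies in $(0,\theta]$ with probability at most $\theta/\sigma$. So $(1,n^{O(\Delta)})$ is admissible.

(3) The second uses linearly independent gains, following the approach of [12]. Condition on the edge costs, and put $r=\lceil\sqrt n\rceil$ and $\ell=4^{kr}$. In an improving sequence of $\ell$ moves, call a move *fresh* if it adds or deletes a vertex that no earlier move touched. Fewer than $r$ fresh moves would touch at most $2k(r-1)$ vertices and allow fewer than $\ell$ distinct solutions. So there are at least $r$ fresh moves.

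Record the first solution, the vertex sets touched by the first $r$ fresh moves, and the solutions to which these moves are applied. Each of the latter solutions differs from the first only within the at most $2kr$ recorded vertices. The number of possible records is thus at most

$$2^n\big((n+1)^{2k}4^{kr}\big)^r\le B^r,\qquad B=2^r(n+1)^{2k}4^{kr}.$$

For a fixed record, each of the $r$ gains is a constant plus a signed sum of prizes. Each involves a prize that occurs in no earlier gain. Revealing the prizes in this order shows that all $r$ gains lie in $(0,\theta]$ with probability at most $(\theta/\sigma)^r$. The probability that this happens for some record is at most $\min\{1,(B\theta/\sigma)^r\}\le B\theta/\sigma$.

Thus $(\ell,B)$ is admissible, with $\ell B=2^{O(\sqrt n)}$. Substituting both pairs into (6) proves the theorem. ■

## 4 Conclusion

For fixed $k$, inputs in $[0,2]$, $\Delta\ge2$ and $n^{-O(1)}\le\sigma\le10^{-5}/k$, the smoothed number of $k$-swap moves for the PCSTP, from a worst initial solution, is $2^{\Theta(\min\{\Delta\log n,\sqrt n\})}$ under every pivoting rule. On graphs of bounded degree it is polynomial, with an exponent that must grow linearly in $\Delta$. It reaches its maximum order $2^{\Theta(\sqrt n)}$ already at degree $\Theta(\sqrt n/\log n)$. The constants in the construction are large and have not been optimized. The lower bound uses an initial solution that depends on the noise, and it makes no claim about initial solutions produced by a constructive heuristic.
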